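# Margin Characterization of Multi-Labeled Complementary Label Learning with Statistical Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

In *multi-labeled complementary label learning* (MLCLL), each training instance comes with an irrelevant label, and the number of its relevant labels is unknown. Existing approaches design particular losses, which leaves open what any loss or model could learn efficiently. We answer this question for distribution-free learning with *statistical queries* (SQ), a model that contains gradient descent with bounded, inexact gradients.

Let each label be determined by a Boolean function from a class that is closed under renaming variables, adding unused variables, and conjunction with a new variable. We prove that the class is learnable with polynomial SQ complexity if and only if its members have inverse-polynomial margin in a polynomial kernel of constant degree. When they do, a perceptron learns the class in polynomial time from one uniform complementary label. When they do not, polynomial SQ complexity is impossible for every fixed number $K\ge3$ of labels, even if a known, instance-independent annotator supplies $K-2$ distinct complementary labels. For arbitrary classes on a finite domain with label-specific features, we characterize polynomial SQ complexity by a variant of margin complexity. The margin requirement disappears once the number of relevant labels is revealed.

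## 1 Introduction

*Multi-label learning* (MLL) predicts a set of relevant labels for each instance. Annotating such a set requires a decision about every label, whereas naming one irrelevant label is easy. Gao *et al.* [2023] therefore introduced MLCLL, in which the training data contain only these complementary labels.

In multi-class learning, uniform complementary labels admit an unbiased risk estimator for arbitrary losses and models [Ishida *et al.*, 2017; 2019]. The derivation uses the fact that exactly one label is relevant. In MLL, the probability of observing a given irrelevant label depends on how many other labels are irrelevant, and this number is hidden.

Gao *et al.* [2023] obtain an unbiased estimator by assuming that, given the complementary label, the relevant set is uniform and independent of the instance. These assumptions imply
$$p(j\in Y\mid x)\le \frac{2^{K-2}}{2^{K-1}-1}\le\frac23,$$
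so they exclude every problem in which the instance determines its labels. The same paper proposes a gradient-friendly loss for use when uniformity fails, without a learning guarantee.

This leaves a basic question: *which multi-label classifiers can be learned efficiently from complementary labels, if we may choose any loss and any model?* We answer it for distribution-free SQ learning of deterministic label sets under the Hamming loss. The results are as follows.

- **A characterization of efficient learnability (Theorem 3).** A Boolean class with the closure properties above has polynomial SQ complexity exactly when it has inverse-polynomial margin in a constant-degree polynomial kernel. Whenever any SQ method learns such a class, so does a perceptron on fixed polynomial features. Neither a biased instance-independent annotator nor a fixed number $m\le K-2$ of distinct complementary labels makes further classes learnable.
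- **A characterization without closure assumptions (Theorem 4).** For every class on a finite domain with label-specific features, one geometric quantity determines whether the SQ complexity is polynomial. It does not depend on $K$.
- **The source of the restriction (Section 5).** If the number of relevant labels is revealed, every class that is SQ learnable with full supervision becomes learnable. Decision lists and halfspaces separate the two settings.

The main work is to prove that a margin is *necessary*. Section 2 reviews earlier work. Section 3 gives the setting and the learner, and Section 4 gives the characterizations. Section 5 draws consequences, and Section 6 concludes.

## 2 Related Work

Learning from several complementary labels was studied in the multi-class case by Feng *et al.* [2020]. Later work on MLCLL estimates transition matrices [Gao *et al.*, 2024] or uses ranking losses [Zhu *et al.*, 2025]. Wang *et al.* [2026] obtain consistent estimators when each irrelevant label is reported with a constant probability. In our setting the number of reported labels is fixed, so this probability varies with the hidden label set.

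Exchanging relevant and irrelevant labels turns MLCLL into learning from one random positive label. For that problem, Cohen *et al.* [2024] show that a finite realizable class $\mathcal H$ can be learned from $O(\log|\mathcal H|/\varepsilon)$ examples. The obstacle we find is therefore not a shortage of data. Hanneke *et al.* [2026] characterize statistical learnability when only one correct label has to be predicted.

The SQ model is due to Kearns [1998]. Blum *et al.* [1994] characterized weak SQ learning, and Feldman [2017] gave a dimension for general statistical problems. Margin complexity characterizes two restricted forms of supervised SQ learning: weak learning with correlational queries [Feldman, 2008], and learning with non-adaptive label-dependent queries [Daniely and Feldman, 2019]. Malach *et al.* [2021] relate weak SQ learning under a fixed distribution to kernels. The closest lower bound is that of Diakonikolas *et al.* [2025] for multi-class linear classifiers under random label noise.

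Compared with the earlier margin characterizations, ours allows arbitrary adaptive queries. Compared with Diakonikolas *et al.* [2025], it covers general classes and has a matching upper bound.

Our proofs borrow four ideas. From Diakonikolas *et al.* [2025] we take the use of a label distribution that is a mixture of the others. Hiding a dual polynomial among randomly selected variables comes from the pattern matrix method [Sherstov, 2011]. Updating a reference distribution by multiplicative weights follows Feldman [2017]. The perceptron analysis follows Novikoff [1962].

## 3 The Proposed Approach

We first describe the setting (Sec. 3.1), and then give the learner used in our upper bounds (Sec. 3.2).

### 3.1 Preliminaries

Let $[K]=\{1,\dots,K\}$ be the label space, with $K\ge3$. An instance $x$ has a relevant set $Y$ and an irrelevant set $S=[K]\setminus Y$. The Hamming risk of a set-valued classifier $h$ is
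$$R(h)=\frac1K\,\mathbb E\,|h(x)\triangle Y|.$$
For a measure $\mu$, we write $\mu f=\int f\,d\mu$.

An *$m$-label annotator* returns a random $m$-element subset of $S$, with a distribution that depends only on $Y$. The learner knows the annotator. A *uniform complementary label* is the case in which $m=1$ and the reported label $\bar y$ is uniform on $S$.

Let $\mathcal C$ be a class of $\{0,1\}$-valued functions. A learning problem consists of unknown functions $c_1,\dots,c_K\in\mathcal C$ and an unknown distribution $D$ of instances. The relevant set is $Y=\{j:c_j(x)=1\}$, and we require $1\le|Y|\le K-m$ almost surely.

A *statistical query* is a $[-1,1]$-valued function of an instance and its annotation. An SQ learner has *complexity* $q\ge1$ if it makes at most $q$ adaptive queries and receives each expectation to within $1/q$. It has no other access to the data. It *learns $\mathcal C$ to error $\varepsilon$* if, for every learning problem and all valid answers, it outputs $h$ with $R(h)\le\varepsilon$ with probability at least $2/3$.

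Gradient descent has polynomial SQ complexity under two conditions. The number of parameters, the number of steps and the per-example gradients must be polynomially bounded. The method must also tolerate inverse-polynomial errors in the expected gradient. Exact small-batch stochastic gradient descent can be more powerful [Abbe *et al.*, 2021], and our lower bounds do not cover it.

**Definition 1.** *A class $\mathcal C=(\mathcal C_d)_{d\ge1}$ of functions $\{-1,1\}^d\to\{0,1\}$ is* natural *if the following hold for every $F\in\mathcal C_k$:*

1. *For distinct $i_1,\dots,i_k\in[d]$, the function $F(x_{i_1},\dots,x_{i_k})$ belongs to $\mathcal C_d$.*
2. *The function $F(x_1,\dots,x_k)\cdot\mathbb 1[x_{k+1}=1]$ belongs to $\mathcal C_{k+1}$.*

Examples include conjunctions, decision lists, halfspaces, DNF formulas with at most $d$ terms, and threshold networks with at most $d$ units.

Let $\chi_T(x)=\prod_{i\in T}x_i$. The *threshold weight* $\operatorname{wt}_t(F)$ is the least value of $\sum_T|a_T|$ over polynomials $\sum_{|T|\le t}a_T\chi_T$ that are at least $1$ where $F=1$ and at most $-1$ where $F=0$. It is infinite if there is no such polynomial. For constant $t$ there are polynomially many monomials, so polynomial threshold weight is equivalent to inverse-polynomial margin in the degree-$t$ polynomial kernel.

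### 3.2 Learning with a Margin

A score vector $s\in\mathbb R^K$ predicts the labels in $N=\{j:s_j<0\}$ to be irrelevant, and the others to be relevant. Let $e_1,\dots,e_K$ be the standard basis. When $j$ is reported as a complementary label, we move the scores in the direction
$$
g(s,j)=\begin{cases}-e_j,& j\notin N,\\[1mm]
\dfrac1{|N|}\displaystyle\sum_{k\in N}\frac{|s_j|e_k-|s_k|e_j}{|s_j|+|s_k|},& j\in N.\end{cases}\tag{1}
$$
The summand is antisymmetric in $j$ and $k$. Pairs of truly irrelevant labels therefore cancel in expectation, whatever the size of $S$.

We compare this update with the fully supervised hinge loss
$$\mathcal L(v,Y)=\sum_{j\in Y}(1-v_j)_++\sum_{j\in S}(1+v_j)_+ .$$

**Lemma 1.** *We have $\|g(s,j)\|_2\le1$ and $\langle g(s,j),s\rangle\le0$. For every nonempty $S$ and every $v\in\mathbb R^K$,*
$$\frac1{|S|}\sum_{j\in S}\langle g(s,j),v\rangle\ge\frac{|S\triangle N|}{K}-\frac{\mathcal L(v,Y)}{|S|}.\tag{2}$$

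The proof is in Appendix A. Now let $\phi_1,\dots,\phi_K$ be feature maps with $\|\phi_j(x)\|_2\le1$. A matrix $W$ with rows $w_j$ defines the scores $s_j^W(x)=\langle w_j,\phi_j(x)\rangle$. Let $G(W;x,\bar y)$ be the matrix whose $j$-th row is $g_j(s^W(x),\bar y)\,\phi_j(x)$.

> **Algorithm 1** MLCLL with the pairwise update
>
> **Input:** feature maps $\phi_1,\dots,\phi_K$ and the number of rounds $n$
>
> 1. Set $W_0=0$.
> 2. For $i=0,\dots,n-1$, set $W_{i+1}=W_i+G_i$. In the *sample version*, $G_i=G(W_i;x,\bar y)$ for a fresh example. In the *SQ version*, $G_i$ estimates $\mathbb E\,G(W_i;x,\bar y)$ to Frobenius error $1/\sqrt n$.
>
> **Output:** the classifier $h$ defined by $W_i$, for a uniform $i\in\{0,\dots,n-1\}$

**Theorem 1.** *Let $(x,Y)$ have any distribution with $Y\ne[K]$ almost surely, and let $\bar y$ be a uniform complementary label. For every matrix $U$, both versions of Algorithm 1 satisfy*
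$$\mathbb E\,R(h)\le\mathbb E\left[\frac{\mathcal L(s^U(x),Y)}{|S|}\right]+\frac{3\|U\|_F}{\sqrt n}.\tag{3}$$

The proof is in Appendix B. Theorem 1 shows that a margin suffices. We next show that efficient SQ learning forces one.

## 4 The Limits of Efficient Learning

### 4.1 Decoys

Let $\mathcal C$ be a class on a finite set $X$. We say that a problem has *label-specific features* if $x=(x^1,\dots,x^K)\in X^K$ and label $j$ is relevant when $c_j(x^j)=1$. The joint distribution of the $K$ parts is arbitrary.

**Definition 2.** *For $0<\delta<1$, a* $\delta$-decoy *is a tuple $(c,\alpha^+,\alpha^-,P)$. Here $c\in\mathcal C$, the distribution $\alpha^+$ is supported on $\{c=1\}$, and the distributions $\alpha^-$ and $P$ are supported on $\{c=0\}$ and satisfy $P\ge\delta\alpha^-$.*

*A finitely supported random decoy is* $\gamma$-hidden *in a distribution $Q$ on $X$ if, for every $f:X\to[-1,1]$,*
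$$\mathbb E|\alpha^+f-\alpha^-f|\le\gamma,\qquad\mathbb E|Pf-Qf|\le\gamma.\tag{4}$$

The first inequality says that certain relevant instances look like certain irrelevant ones. This alone does not prevent learning, because the location of those instances could reveal $c$. The second inequality conceals them in a background that reveals almost nothing about $c$.

**Lemma 2.** *Let $1\le m\le K-2$, and fix any $m$-label annotator. Suppose that an SQ learner of complexity $q$ learns $\mathcal C$, with label-specific features, to error $\delta^{m+1}/(4K^2)$. Then every $\gamma$-hidden random $\delta$-decoy satisfies*
$$\gamma\ge\frac1{3Kq^2}.$$

The proof is in Appendix C. It mixes instances whose numbers of relevant labels differ by one. When $K=m+2$, these numbers are one and two.

### 4.2 Natural Classes

In a natural class, every function of large threshold weight yields a well-hidden decoy. Duality supplies distributions $\alpha^+$ and $\alpha^-$ with nearly equal low-degree moments. Conjunction with a few new variables makes room for a background that cancels the low-degree moments of $\alpha^-$ exactly. Placing the variables at random then hides the higher moments.

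**Theorem 2.** *Let $\mathcal C$ be natural, let $F\in\mathcal C_k$ be nonconstant, and let $t,L\ge1$ be integers. Fix $1\le m\le K-2$ and any $m$-label annotator. Put*
$$b=k+2t+1,\qquad d=Kb^2L,\qquad\varepsilon=\frac{(b+1)^{-t(m+1)}}{4K^2}.$$
*If an SQ learner of complexity $q$ learns $\mathcal C_d$ to error $\varepsilon$, then*
$$\frac1{3Kq^2}\le\frac8{\operatorname{wt}_t(F)}+\frac2{L^{(t+1)/2}}.\tag{5}$$

The proof is in Appendix D. The accuracy $\varepsilon$ does not depend on $L$. Against a learner of polynomial complexity, we can therefore make the last term too small to account for Eq. (5), which forces the threshold weight to be small. This gives our main result.

**Theorem 3 (Main theorem).** *For a natural class $\mathcal C$, the following are equivalent.*

*(a) For some fixed $K\ge3$, some $1\le m\le K-2$ and some $m$-label annotator, $\mathcal C_d$ can be learned to error $\varepsilon$ with SQ complexity $\operatorname{poly}(d,1/\varepsilon)$, with no limit on running time.*

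*(b) There is a constant $t$ such that $\max_{F\in\mathcal C_d}\operatorname{wt}_t(F)\le\operatorname{poly}(d)$.*

*(c) For all $K\ge3$, $\mathcal C_d$ can be learned to error $\varepsilon$ from one uniform complementary label, with SQ complexity and running time $\operatorname{poly}(d,K,1/\varepsilon)$.*

*The learner in (c) is Algorithm 1 on the monomials of degree at most $t$. If the complexity in (a) is at most $(d/\varepsilon)^a$ for an integer $a\ge1$, all $d$ and all $\varepsilon\le1/2$, then (b) holds with $t=4a+1$.*

The proof is in Appendix E. Condition (a) allows any loss, any model, learned features and the most favorable annotator. For natural classes, none of these choices enlarges the family of learnable classes beyond what fixed polynomial features achieve.

### 4.3 Arbitrary Classes

Theorem 3 needs some closure assumption, since a class with one member can be learned without data. The following quantity handles all classes.

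**Definition 3.** *The* decoy margin complexity *$M_\delta(\mathcal C)$ is the least positive integer $M$ with the following property. For every distribution $Q$ on $X$, there is a map $\phi_Q:X\to[-1,1]^M$ such that every $\delta$-decoy satisfies*
$$\max\big\{\|\alpha^+\phi_Q-\alpha^-\phi_Q\|_\infty,\ \|P\phi_Q-Q\phi_Q\|_\infty\big\}\ge\frac1M.\tag{6}$$

With only its first term, Eq. (6) would separate the convex hulls of relevant and irrelevant instances, which is the usual margin condition. The second term waives this requirement for backgrounds that the features distinguish from $Q$. Indicator features show that $M_\delta(\mathcal C)\le|X|$.

**Theorem 4.** *Let $\mathcal C$ be any class on a finite set $X$ with $|X|\ge2$, and consider learning with label-specific features.*

*(a) From one uniform complementary label, $\mathcal C$ can be learned to error $27\delta$ with SQ complexity $\operatorname{poly}(M_\delta(\mathcal C),K,1/\delta,\log|X|)$.*

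*(b) Suppose that, for some $1\le m\le K-2$ and some $m$-label annotator, $\mathcal C$ can be learned to error $\delta^{m+1}/(4K^2)$ with SQ complexity $q$. Then $M_\delta(\mathcal C)=O(K^2q^4\log|X|)$.*

The proof is in Appendix F. Thus a family of classes has SQ complexity polynomial in $K$, $1/\varepsilon$ and $\log|X|$ exactly when $M_\delta$ is polynomial in $1/\delta$ and $\log|X|$. Unlike Theorem 3, this result makes no claim about running time.

## 5 The Cost of an Unknown Number of Labels

The margin requirement disappears with a little more information about $|Y|$.

**Proposition 1.** *Suppose that a Boolean class $\mathcal C$ has a distribution-free supervised SQ learner with complexity and running time $\operatorname{poly}(d,1/\varepsilon)$. Then $\mathcal C$ can be learned with SQ complexity and running time $\operatorname{poly}(d,K,1/\varepsilon)$ from either of the following:*

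*(i) one uniform complementary label together with $|Y|$;*

*(ii) two independent uniform complementary labels, which may coincide.*

The proof, in Appendix G, uses the identity behind learning from positive and unlabeled data [Denis, 1998]. In (ii), the two labels coincide with probability $1/|S|$. An annotator who always returns distinct labels does not provide this signal.

**Corollary 1.** *Decision lists and halfspaces on $\{-1,1\}^d$ are learnable in polynomial time in both settings of Proposition 1. For every fixed $K$, every $1\le m\le K-2$ and every $m$-label annotator, their SQ complexity is not polynomial in $d$ and $1/\varepsilon$.*

*Proof.* Both classes have polynomial-time supervised SQ learners [Kearns, 1998; Dunagan and Vempala, 2004; see also Daniely and Feldman, 2019]. Both are natural and contain the decision list ODD-MAX-BIT. For each fixed $t$, every integer polynomial of degree $t$ that sign-represents this list has total coefficient magnitude $2^{\Omega(d)}$ [Beigel, 1994]. For fixed $t$, scaling and rounding real coefficients, and changing between $\{0,1\}$ and $\{-1,1\}$ variables, cost only polynomial factors. Hence condition (b) of Theorem 3 fails. □

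## 6 Conclusion

We determined which natural Boolean classes can be learned efficiently from complementary labels by distribution-free SQ methods. They are the classes with inverse-polynomial margin in a constant-degree polynomial kernel. We also characterized polynomial SQ complexity for arbitrary classes on finite domains with label-specific features.

The lower bound in Theorem 3 uses worst-case distributions and inverse-polynomial accuracy. It does not rule out gains from learned features on particular distributions. Whether the characterization extends to all polynomial-time algorithms, under a standard hardness assumption, remains open.

## References

[Abbe *et al.*, 2021] E. Abbe, P. Kamath, E. Malach, C. Sandon, and N. Srebro. On the power of differentiable learning versus PAC and SQ learning. In *NeurIPS*, 2021.

[Beigel, 1994] R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 4:339–349, 1994.

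[Blum *et al.*, 1994] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*, 1994.

[Cohen *et al.*, 2024] L. Cohen, Y. Mansour, S. Moran, and H. Shao. Probably approximately precision and recall learning. arXiv:2411.13029, 2024.

[Daniely and Feldman, 2019] A. Daniely and V. Feldman. Locally private learning without interaction requires separation. In *NeurIPS*, 2019.

[Denis, 1998] F. Denis. PAC learning from positive statistical queries. In *ALT*, 1998.

[Diakonikolas *et al.*, 2025] I. Diakonikolas, M. Ma, L. Ren, and C. Tzamos. Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413, 2025.

[Dunagan and Vempala, 2004] J. Dunagan and S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. In *STOC*, 2004.

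[Feldman, 2008] V. Feldman. Evolvability from learning algorithms. In *STOC*, 2008.

[Feldman, 2017] V. Feldman. A general characterization of the statistical query complexity. In *COLT*, 2017.

[Feng *et al.*, 2020] L. Feng, T. Kaneko, B. Han, G. Niu, B. An, and M. Sugiyama. Learning with multiple complementary labels. In *ICML*, 2020.

[Gao *et al.*, 2023] Y. Gao, M. Xu, and M.-L. Zhang. Unbiased risk estimator to multi-labeled complementary label learning. In *IJCAI*, pages 3732–3740, 2023.

[Gao *et al.*, 2024] Y. Gao, M. Xu, and M.-L. Zhang. Complementary to multiple labels: A correlation-aware correction approach. *IEEE Trans. Pattern Anal. Mach. Intell.*, 2024.

[Hanneke *et al.*, 2026] S. Hanneke, F. Mansouri, A. F. Pour, A. Shaeiri, and K. Wang. PAC learning with multiple correct answers. arXiv:2611.05133, 2026.

[Ishida *et al.*, 2017] T. Ishida, G. Niu, W. Hu, and M. Sugiyama. Learning from complementary labels. In *NeurIPS*, 2017.

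[Ishida *et al.*, 2019] T. Ishida, G. Niu, A. K. Menon, and M. Sugiyama. Complementary-label learning for arbitrary losses and models. In *ICML*, 2019.

[Kearns, 1998] M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 45(6):983–1006, 1998.

[Malach *et al.*, 2021] E. Malach, G. Yehudai, S. Shalev-Shwartz, and O. Shamir. The connection between approximation, depth separation and learnability in neural networks. In *COLT*, 2021.

[Novikoff, 1962] A. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

[Shalev-Shwartz and Ben-David, 2014] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[Sherstov, 2011] A. A. Sherstov. The pattern matrix method. *SIAM J. Comput.*, 40(6):1969–2000, 2011.

[Wang *et al.*, 2026] W. Wang, T. Ma, M.-K. Xie, G. Niu, and M. Sugiyama. Rethinking consistent multi-label classification under inexact supervision. In *ICLR*, 2026.

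[Zhu *et al.*, 2025] J.-Y. Zhu, Y. Gao, M. Xu, and M.-L. Zhang. ComRank: Ranking loss for multi-label complementary label learning. In *NeurIPS*, 2025.

## A The Proof of Lemma 1

*Proof.* For $j\notin N$, the first two claims follow from $s_j\ge0$. For $j,k\in N$, let $u_{jk}$ be the summand in Eq. (1). It has norm at most one, and it is orthogonal to $s$ because $s_j,s_k<0$. Averaging over $k$ gives the first two claims for $j\in N$.

Let $\xi_j$ be the contribution of label $j$ to $\mathcal L(v,Y)$. Put
$$n_0=|S\setminus N|,\qquad n_1=|S\cap N|,\qquad n_2=|N\setminus S|.$$
Each $j\in S\setminus N$ contributes $-v_j\ge1-\xi_j$ to the sum in Eq. (2). The terms with $j,k\in S\cap N$ cancel, since $u_{jk}=-u_{kj}$. For $j\in S\cap N$ and $k\in N\setminus S$, the number $\langle u_{jk},v\rangle$ is a convex combination of $v_k$ and $-v_j$. It is therefore at least $1-\xi_j-\xi_k$.

After division by $|N|=n_1+n_2$, every $\xi_j$ has total coefficient at most one. Hence, reading $0/0$ as $0$,
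$$\sum_{j\in S}\langle g(s,j),v\rangle\ge n_0+\frac{n_1n_2}{n_1+n_2}-\mathcal L(v,Y).$$
Finally,
$$n_0+\frac{n_1n_2}{n_1+n_2}\ge n_0+\frac{n_1n_2}{n_0+n_1+n_2}=\frac{(n_0+n_1)(n_0+n_2)}{n_0+n_1+n_2}\ge\frac{|S|\,|S\triangle N|}K.$$
Dividing by $|S|$ gives Eq. (2). □

## B The Proof of Theorem 1

*Proof.* Let $\Lambda$ be the first term on the right of Eq. (3). Let $R_i$ be the risk of the classifier defined by $W_i$, and let $\bar G_i=\mathbb E_{x,\bar y}\,G(W_i;x,\bar y)$. Lemma 1 gives
$$\langle\bar G_i,U\rangle\ge R_i-\Lambda.\tag{7}$$
It also shows that $G(W_i;x,\bar y)$ has norm at most one and nonpositive inner product with $W_i$. The same then holds for $\bar G_i$.

In the sample version, $\|W_{i+1}\|_F^2\le\|W_i\|_F^2+1$. Therefore
$$\mathbb E\sum_i\langle\bar G_i,U\rangle=\mathbb E\langle W_n,U\rangle\le\sqrt n\,\|U\|_F.$$
In the SQ version, $\|W_{i+1}\|_F\le(\|W_i\|_F^2+1)^{1/2}+1/\sqrt n$. Induction gives $\|W_i\|_F\le\sqrt i+i/\sqrt n$, so
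$$\sum_i\langle\bar G_i,U\rangle\le\langle W_n,U\rangle+\sqrt n\,\|U\|_F\le3\sqrt n\,\|U\|_F.$$
In both cases, averaging Eq. (7) over $i$ gives Eq. (3). □

## C The Proof of Lemma 2

*Proof.* Put $r=m+1\le K-1$. For each label $j>r$, fix a function and a value of $x^j$ at which it equals one. These labels are always relevant, and we omit their coordinates.

**The learning problem.** Draw independent decoys $(c_i,\alpha_i^+,\alpha_i^-,P_i)$ for $i\in[r]$. Define
$$\Pi=\bigotimes_{i=1}^rP_i,\qquad A_0=\bigotimes_{i=1}^r\alpha_i^-.$$
Let $A_j$ be $A_0$ with its $j$-th factor replaced by $\alpha_j^+$. Let $\lambda_j$ be the probability that the annotator reports $[r]\setminus\{j\}$ when $S=[r]$. These probabilities sum to one. With $\rho=\delta^r/2$, set
$$D=(\Pi-\rho A_0)+\rho\sum_{j=1}^r\lambda_jA_j.$$
Since $\Pi\ge2\rho A_0$, this is a probability distribution, and its first part dominates $\rho A_0$.

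On the first part, $S=[r]$. On $A_j$ we have $S=[r]\setminus\{j\}$, and the annotator must report this entire set. In both cases $1\le|Y|\le K-m$. The joint measure of the instance and the event that $[r]\setminus\{j\}$ is reported is therefore
$$\lambda_j\big(\Pi+\rho(A_j-A_0)\big).\tag{8}$$
Define the *null distribution* by replacing Eq. (8) with $\lambda_jQ^{\otimes r}$.

**Queries.** Fix $f:X^r\to[-1,1]$. Replace the factors $P_i$ by $Q$ one at a time. At step $i$, integrating out the other coordinates leaves a function bounded by one and independent of decoy $i$, so Eq. (4) applies. The same reasoning applies to $A_j-A_0$. We obtain
$$\mathbb E|\Pi f-Q^{\otimes r}f|\le r\gamma,\qquad\mathbb E|A_jf-A_0f|\le\gamma.\tag{9}$$
By Eq. (8), the true and null values of a fixed query have expected absolute difference at most $(r+1)\gamma\le K\gamma$.

Let the oracle return the null value whenever it is valid, and the true value otherwise. Fix the learner's random choices. Supplying null answers throughout determines at most $q$ queries and a classifier $h$, all independent of the decoys. By Markov's inequality and a union bound, the actual run equals this run except with probability at most $K\gamma q^2$.

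**Error.** Choose $j$ with $\lambda_j\ge1/r$, and let $h_j(x)=\mathbb 1[j\in h(x)]$. By Eq. (9), we have $|A_jh_j-A_0h_j|\le1/2$ except with probability at most $2\gamma$. Label $j$ is relevant on $A_j$ and irrelevant on $A_0$. Outside the exceptional event,
$$R(h)\ge\frac{\rho}{rK}\big(A_j(1-h_j)+A_0h_j\big)\ge\frac{\delta^r}{4rK}>\frac{\delta^r}{4K^2}.$$
Averaging over the learner's random choices gives $2/3\le K\gamma q^2+2\gamma\le2K\gamma q^2$. □

## D The Proof of Theorem 2

*Proof.* **Matching moments.** Define
$$\eta=\min_{\alpha^+,\alpha^-}\ \max_{|T|\le t}|\alpha^+\chi_T-\alpha^-\chi_T|,$$
where $\alpha^+$ and $\alpha^-$ range over distributions on $\{F=1\}$ and $\{F=0\}$. Fix a minimizing pair.

By the minimax theorem, some polynomial $p$ of degree at most $t$ and coefficient $\ell_1$-norm at most one satisfies
$$\min_{F=1}p-\max_{F=0}p=\eta.$$
Let $\theta\in[-1,1]$ be the midpoint of these two values. If $\eta>0$, the polynomial $2(p-\theta)/\eta$ shows that $\operatorname{wt}_t(F)\le4/\eta$. In all cases,
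$$\eta\le4/\operatorname{wt}_t(F).\tag{10}$$

**Constructing the background.** Add variables $z_1,\dots,z_{2t+1}$ and put
$$F'(u,z)=F(u)\prod_i\mathbb 1[z_i=1].$$
Then $F'\in\mathcal C_b$. Extend $\alpha^\pm$ by setting every $z_i=1$. Their moments of degree at most $t$ still differ by at most $\eta$.

Let $\nu$ be uniform on $\{(u,z):\prod_iz_i=-1\}$. The function $F'$ vanishes on this set. Moreover, $\nu\chi_T=0$ whenever $1\le|T|\le2t$, so the monomials of degree at most $t$ are orthonormal under $\nu$. Set
$$\delta=(b+1)^{-t},\qquad\omega=\sum_{|T|\le t}(\alpha^-\chi_T)\chi_T,\qquad P=\delta\alpha^-+(1-\delta\omega)\nu.$$
The sum has at most $1/\delta$ terms, so $|\delta\omega|\le1$ and $P\ge\delta\alpha^-$. For $|T|\le t$, orthonormality gives
$$P\chi_T=\delta\,\alpha^-\chi_T+\nu\chi_T-\delta\,\alpha^-\chi_T=\nu\chi_T.$$
Thus $P$ is a probability distribution on $\{F'=0\}$ whose nonconstant moments of degree at most $t$ vanish.

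**Hiding the variables.** Let $X=\{-1,1\}^{b^2L}$, with its variables divided into $b$ groups of size $bL$. Let $Q$ be uniform on $X$. Choose $V=(V_1,\dots,V_b)$ by taking one uniform variable from each group, independently.

For a signed measure $\sigma$ on $\{-1,1\}^b$, let $\sigma_V$ be the product of $\sigma$ on the selected variables and the uniform distribution on the rest. Then $(F'(x_V),\alpha_V^+,\alpha_V^-,P_V)$ is a random $\delta$-decoy for $\mathcal C_{b^2L}$.

For $f:X\to[-1,1]$, Fourier expansion gives
$$\sigma_Vf=\sum_{T\subseteq[b]}(\sigma\chi_T)\,\hat f(V_T),\qquad V_T=\{V_i:i\in T\}.$$
The set $V_T$ is uniform in a family of $(bL)^{|T|}$ sets, and the families for different $T$ are disjoint. Parseval's identity therefore gives
$$\sum_T(bL)^{|T|}\,\mathbb E\hat f(V_T)^2\le1.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E|\sigma_Vf|\le\Big(\sum_T(\sigma\chi_T)^2(bL)^{-|T|}\Big)^{1/2}.\tag{11}$$
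Note that $\sum_{|T|=l}(bL)^{-l}\le L^{-l}/l!$.

For $\sigma=\alpha^+-\alpha^-$, we have $|\sigma\chi_T|\le\eta$ when $|T|\le t$, and $|\sigma\chi_T|\le2$ otherwise. Eq. (11) is then at most
$$\big(e\eta^2+4L^{-(t+1)}\big)^{1/2}\le2\eta+2L^{-(t+1)/2}.$$
When $\sigma$ is $P$ minus the uniform distribution, all terms with $|T|\le t$ vanish, and Eq. (11) is at most $L^{-(t+1)/2}$. The decoy is therefore $\gamma$-hidden in $Q$ with $\gamma=2\eta+2L^{-(t+1)/2}$.

Finally, identify $X^K$ with $\{-1,1\}^d$. By Definition 1, a learner for $\mathcal C_d$ also learns $\mathcal C_{b^2L}$ with label-specific features. Lemma 2 and Eq. (10) give Eq. (5). □

## E The Proof of Theorem 3

*Proof.* **(a) implies (b).** Choose an integer $a\ge1$ such that the complexity is at most $(d/\varepsilon)^a$ for all $d$ and all $\varepsilon\le1/2$. Put $t=4a+1$. Constant functions have threshold weight one, so let $F\in\mathcal C_k$ be nonconstant. Set
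$$b=k+2t+1,\qquad H=4K^3b^2(b+1)^{t(m+1)},\qquad L=12KH^{2a}.$$
In Theorem 2 we then have $d/\varepsilon=HL$, so we may take $q=(HL)^a$. Eq. (5) becomes
$$\frac1{3K(HL)^{2a}}\le\frac8{\operatorname{wt}_t(F)}+\frac2{L^{2a+1}}=\frac8{\operatorname{wt}_t(F)}+\frac1{6K(HL)^{2a}}.$$
Hence $\operatorname{wt}_t(F)\le48K(HL)^{2a}$. This is polynomial in $k$, because $a$, $K$ and $m$ are constants.

**(b) implies (c).** Let $w=\operatorname{poly}(d)$ bound the threshold weights, and let $B\le(d+1)^t$ be the number of monomials of degree at most $t$. Use the features
$$\phi_j(x)=B^{-1/2}(\chi_T(x))_{|T|\le t}.$$
The polynomials representing $c_1,\dots,c_K$ give a matrix $U$ with zero hinge loss and $\|U\|_F\le w\sqrt{KB}$.

With $n=\lceil81w^2KB/\varepsilon^2\rceil$, Theorem 1 gives $\mathbb ER(h)\le\varepsilon/3$. Markov's inequality gives the required success probability. Each round uses $KB$ queries of tolerance $(nKB)^{-1/2}$, and each query can be evaluated in polynomial time.

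**(c) implies (a).** Take $K=3$ and $m=1$. □

## F The Proof of Theorem 4

*Proof of (a).* Write $M=M_\delta(\mathcal C)$ and $\pi_j=\Pr(\bar y=j)$. Estimate each $\pi_j$ to within $\delta/K$, and call $j$ *rare* if the estimate is below $2\delta/K$. Rare labels have $\pi_j\le3\delta/K$, and all other labels have $\pi_j\ge\delta/K$.

**Finding features.** Fix a label $j$ that is not rare. Let $P_j$ be the distribution of $x^j$ given $\bar y=j$. It is supported on $\{c_j=0\}$. For $|f|\le1$, a ratio of two queries of tolerance $\delta/(16KM)$ estimates $P_jf$ to within $\kappa=1/(4M)$.

Start with $Q$ uniform on $X$, and estimate $P_j\phi_Q$ in this way. Suppose that some estimated coordinate differs from that of $Q\phi_Q$ by more than $2\kappa$. That feature, with a suitable sign, is a function $f$ with $P_jf-Qf\ge\kappa$. Replace $Q$ by the distribution proportional to $Q(x)e^{\kappa f(x)}$, and repeat.

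By Hoeffding's lemma, each replacement decreases $\mathrm{KL}(P_j\|Q)$ by
$$\kappa P_jf-\ln\big(Qe^{\kappa f}\big)\ge\kappa(P_jf-Qf)-\kappa^2/2\ge\kappa^2/2.$$
The divergence starts at no more than $\ln|X|$, so there are at most $32M^2\ln|X|$ replacements. At termination,
$$\|P_j\phi_Q-Q\phi_Q\|_\infty\le3\kappa<1/M.\tag{12}$$
Give label $j$ the features $(1,\phi_Q(x^j))/\sqrt{M+1}$. Give rare labels the features $(1,0,\dots,0)/\sqrt{M+1}$.

**Finding a comparison score.** Continue with the same $j$, and suppose that $c_j$ is not identically zero. By Eqs. (6) and (12), we have $\|\alpha^+\phi_Q-\alpha^-\phi_Q\|_\infty\ge1/M$ for all distributions $\alpha^+$ on $\{c_j=1\}$ and $\alpha^-\le P_j/\delta$. The minimax theorem gives a function $p=\langle w,\phi_Q\rangle$ with $\|w\|_1\le1$ such that
$$\theta_1:=\min_{c_j=1}p\ge\alpha^-p+1/M\quad\text{for all distributions }\alpha^-\le P_j/\delta.$$

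Choose a value $\theta_0$ of $p$ with $P_j(p>\theta_0)\le\delta\le P_j(p\ge\theta_0)$. Take $\alpha^-$ equal to $P_j/\delta$ on $\{p>\theta_0\}$, and place its remaining mass on $\{p=\theta_0\}$ in proportion to $P_j$. This choice gives
$$\theta_1-\theta_0\ge\frac{P_j(p-\theta_0)_+}{\delta}+\frac1M.$$
Define
$$v_j=-1+\frac{2(p-\theta_0)}{\theta_1-\theta_0}.$$
Then $v_j\ge1$ on $\{c_j=1\}$ and $P_j(1+v_j)_+\le2\delta$. The coefficients of $v_j$ in $(1,\phi_Q)$ have $\ell_1$-norm at most $1+4M$.

If $j$ is not rare and $c_j\equiv0$, take $v_j=-1$. If $j$ is rare, take $v_j=1$.

**Learning.** These scores define a matrix $U$ with $\|U\|_F\le(1+4M)\sqrt{K(M+1)}$. Relevant labels incur no hinge loss, so
$$\mathbb E\frac{\mathcal L(s^U(x),Y)}{|S|}=\mathbb E\big(1+v_{\bar y}(x^{\bar y})\big)_+\le2\delta+2\sum_{j\text{ rare}}\pi_j\le8\delta.$$
By Theorem 1, polynomially many rounds give $\mathbb ER(h)\le9\delta$. Markov's inequality completes the proof. □

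*Proof of (b).* Fix $Q$ and put $\gamma=1/(3Kq^2)$. For a decoy $I$, define
$$\Delta(I,f)=|\alpha^+f-\alpha^-f|+|Pf-Qf|.$$
By Lemma 2, every finitely supported random decoy has $\max_f\mathbb E\Delta(I,f)\ge\gamma$. By convexity, the maximum is attained in the finite set $\{-1,1\}^X$. The minimax theorem therefore gives a distribution $\mu$ on this set such that $\mathbb E_{f\sim\mu}\Delta(I,f)\ge\gamma$ for every decoy $I$.

Draw $f_1,\dots,f_M$ independently from $\mu$, and let $\tau_1,\dots,\tau_M$ be independent uniform signs. Let $\sigma$ range over signed measures on $X$ with $\|\sigma\|_1\le2$. Symmetrization and the contraction lemma give the first inequality below, and Massart's lemma gives the second [Shalev-Shwartz and Ben-David, 2014, Ch. 26]:
$$
\begin{aligned}
\mathbb E\sup_\sigma\Big(\mathbb E_{f\sim\mu}|\sigma f|-\frac1M\sum_i|\sigma f_i|\Big)
&\le2\,\mathbb E\sup_\sigma\frac1M\sum_i\tau_i\,\sigma f_i\\
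&=4\,\mathbb E\max_{x\in X}\Big|\frac1M\sum_i\tau_if_i(x)\Big|\\
&\le4\sqrt{\frac{2\ln(2|X|)}M}.
\end{aligned}
$$
Take $M=\lceil512\gamma^{-2}\ln(2|X|)\rceil$. Then some draw makes the supremum at most $\gamma/4$. For that draw, every decoy satisfies $M^{-1}\sum_i\Delta(I,f_i)\ge\gamma/2$.

With $\phi_Q=(f_1,\dots,f_M)$, the left side of Eq. (6) is therefore at least $\gamma/4\ge1/M$. Since $Q$ was arbitrary, $M_\delta(\mathcal C)\le M=O(K^2q^4\log|X|)$. □

## G The Proof of Proposition 1

*Proof.* Fix a label $j$ and a supervised query $\psi(x,c_j(x))$. Put $\psi'(x)=\psi(x,0)-\psi(x,1)$. We use the identity
$$\Pr(\bar y=j\mid x)=\frac{1-c_j(x)}{|S|}.$$

In setting (i), $|S|$ is observed and
$$\mathbb E\,\psi(x,c_j(x))=\mathbb E\big[\psi(x,1)+|S|\,\mathbb 1[\bar y=j]\,\psi'(x)\big].$$
This simulates supervised queries under $D$.

In setting (ii), the labels $\bar y$ and $\bar y'$ coincide with probability $1/|S|$. Hence
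$$\mathbb E\frac{\psi(x,c_j(x))}{|S|}=\mathbb E\big[\mathbb 1[\bar y=\bar y']\,\psi(x,1)+\mathbb 1[\bar y=j]\,\psi'(x)\big].$$
Dividing by $\Pr(\bar y=\bar y')\ge1/K$ simulates supervised queries under the distribution $D'$ proportional to $D/|S|$. Since $D\le KD'$, error $\varepsilon/K$ under $D'$ implies error at most $\varepsilon$ under $D$.

In both settings, each simulated query costs $O(1)$ queries, with tolerance smaller by a factor $O(K)$. For each label, run the supervised learner $O(\log K)$ times with target error $\varepsilon/(2K)$. Estimate the error of each output to within $\varepsilon/(4K)$ by a simulated query, and keep the best. With probability at least $2/3$, all $K$ selected classifiers have error at most $\varepsilon$ under $D$. □
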